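# Damped Multi-Constraint Projection: Shorter Steps Accelerate the Polyhedral-Set Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a convex problem with many linear inequality constraints that are accessed through random projections. The polyhedral-set method of Wang, Chen, Liu and Gu projects onto the intersection of the sampled constraints that the iterate violates. Its worst-case rate is proportional to the linear regularity constant $\eta$, like that of projecting onto the most distant sample alone. We ask what happens if the method stops short of the projected point.

When all constraints are sampled, moving a fixed fraction $\gamma$ of the way has worst-case linear rate $\Theta(\min\{\gamma,\eta/\gamma\})$. Damping alone therefore improves $\eta$ to $\sqrt\eta$. If the fraction is chosen to minimize the largest violation, that violation shrinks by a factor $(1-\sqrt{\eta k})^k$ in $k$ iterations, and the iterate is exactly feasible within $1/\eta$ iterations. The resulting complexity $\Theta(\min\{\eta^{-1/3}\log^{2/3}(1/\epsilon),\eta^{-1}\})$ is optimal among all deterministic algorithms that use the same oracle. We extend the upper bounds to small random samples and to stochastic gradient descent, and give a version for sets with bounded curvature.

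## 1 Introduction

We study the problem
$$
\text{minimize }\ F(x)=\mathbf E[f(x;v)]\qquad\text{subject to }\ x\in\mathcal X=\bigcap_{i=1}^m\mathcal X_i , \tag{1}
$$
where $F$ is convex. Unless stated otherwise, the sets are halfspaces $\mathcal X_i=\{x\in\mathbb R^n : c_i(x)\le0\}$, with $c_i(x)=a_i'x-b_i$ and $\|a_i\|=1$. The difficulty of the constraints is measured by a constant $\eta$ such that every point is at least $\sqrt\eta$ times as far from some $\mathcal X_i$ as it is from $\mathcal X$.

Random projection methods for (1) alternate between a stochastic gradient step and a feasibility step that involves a few constraints (Nedić [Ned11]). Wang, Chen, Liu and Gu [WCLG15] sample $M$ projections of the current point. Their polyhedral-set scheme forms a polyhedron $\mathcal P_k$ from the resulting cuts and projects onto it. They prove that it removes a fraction $C=M\eta/m$ of the squared distance to $\mathcal X$ in expectation. They obtain the same constant for projection onto the most distant sample, and point out that the two schemes agree when only one constraint is violated.

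This bad case can be created by the scheme itself. After the projection, the constraints that determined it are satisfied, so the oracle returns no cut for them. This suggests the damped update
$$
z_k=\Pi_{\mathcal P_k}x_k,\qquad x_{k+1}=x_k+\gamma_k(z_k-x_k),\qquad 0\le\gamma_k\le1. \tag{2}
$$
The usual analysis of relaxed projections multiplies the rate by $\gamma_k(2-\gamma_k)$, and so favors $\gamma_k=1$. We ask how the worst-case rate really depends on the damping.

Relaxation methods for linear inequalities go back to Agmon [Agm54] and Motzkin and Schoenberg [MoS54]. Rates proportional to a squared regularity constant such as $\eta$ are standard for greedy, randomized and minibatch versions [Gof80, LeL10, NRP19]. Kiwiel [Kiw95] and Pang [Pan15] study projections onto intersections of cuts, and Pang obtains local superlinear convergence by storing cuts from earlier iterations.

Two earlier methods are especially close to (2). The first is the constrained gradient method of Muehlebach and Jordan [MuJ22]. With a zero objective it is (2) with constant damping and $M=m$, except that it also includes tight constraints. They show that violations decay exponentially in the continuous-time limit, and their analysis uses the fact that binding constraints persist to the next iteration. The second is Pshenichnyi's Newton method for inequalities [Psh70], which combines a projection onto linearized constraints with a line search on the largest residual. Other Newton methods for linear inequalities are known to terminate finitely [Pin98]. We do not know of bounds like those below for any of these methods.

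The best dependence on $\eta$ that we know of comes from restarting methods for minimizing a maximum. Smoothing gives $\tilde{\mathcal O}(\eta^{-1/2}\log(1/\epsilon))$ passes over the constraints [Nes05, GPS12]. The $\epsilon^{-2/3}$ complexities of Carmon, Jambulapati, Jin and Sidford [CJJS21] and of Karmarkar, O'Carroll and Sidford [KOS26] lead to $\tilde{\mathcal O}(\eta^{-1/3}\log(1/\epsilon))$. These last methods have several nested loops, and the resulting rates are linear.

We make three contributions.

(i) We determine the worst-case rate of constant damping for every $\gamma\in(0,1]$, up to absolute constants. The best choice is $\gamma\asymp\sqrt\eta$, which gives square-root acceleration without momentum. The acceleration holds for every sample size $M$, up to logarithmic factors, if a sampled constraint is kept until it is satisfied.

(ii) We show that a line search on the largest violation gives a global superlinear rate and exact termination. With $M=m$, this method has no parameters and each iterate is determined by the previous one. The bounds do not depend on $n$ or $m$, and $\mathcal X$ need not have an interior. Inside stochastic gradient descent, the method replaces $M\eta/m$ by $M\eta^{1/3}/m$, up to a logarithm.

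(iii) We prove that the line search is optimal in both $\eta$ and $\epsilon$ among deterministic algorithms, including those that store every cut.

| Damping | Worst-case number of iterations | Upper bound | Lower bound |
|---|---|---|---|
| None | $\eta^{-1}\log\frac1\epsilon$ | [WCLG15] | Example 1 |
| Constant $\gamma$ (as $\epsilon\to0$) | $\max\{\frac1\gamma,\frac\gamma\eta\}\log\frac1\epsilon$ | Theorem 3 | Theorem 7 |
| Line search | $\min\{\eta^{-1/3}\log^{2/3}\frac1\epsilon,\ \eta^{-1}\}$ | Theorems 2, 4 | Theorem 8 |

*Table 1. Iterations needed to reduce the distance to $\mathcal X$ by a factor $\epsilon\le1/2$, for $M=m$ and small $\eta$. Each entry is tight up to absolute constants.*

Section 2 describes the algorithms. Section 3 derives the basic recursions and proves finite termination. Section 4 gives the convergence rates, Section 5 gives the worst-case instances, and Section 6 concludes.

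**Notations.** We write $x'$ for the transpose, $\|x\|$ for the Euclidean norm, $\Pi_Y$ for the projection onto $Y$, and $t_+=\max\{t,0\}$. The distance from $x$ to $Y$ is $\mathrm d(x,Y)$, and
$$
\mathrm d(x)=\mathrm d(x,\mathcal X),\qquad \delta(x)=\max_i\mathrm d(x,\mathcal X_i).
$$
A point $x$ *violates* constraint $i$ if $x\notin\mathcal X_i$. In that case the *cut* of $\mathcal X_i$ at $x$ is the halfspace $\{y:(x-\Pi_{\mathcal X_i}x)'(y-\Pi_{\mathcal X_i}x)\le0\}$. An empty intersection is $\mathbb R^n$, and an empty maximum of distances is $0$.

## 2 Damped Multi-Constraint Projection Algorithms

We use the sampling oracle $\mathcal{SO}$ of [WCLG15]. Given $x$, it returns either a random subgradient $g(x,v)$ or the projections of $x$ onto $M$ sets drawn uniformly without replacement. Different calls are independent. A violated halfspace equals its cut, so it is revealed by its projection. For a satisfied halfspace the oracle just returns $x$.

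Our first algorithm makes one call per iteration.

> **Algorithm 1 (Constant Damping).** Input: $x_0$ and $\gamma\in(0,1]$. Set $W_{-1}=\emptyset$. For $k=0,1,\dots$:
>
> 1. Call the $\mathcal{SO}$ at $x_k$. Let $W_k$ consist of the constraints in the new sample or in $W_{k-1}$ that $x_k$ violates.
> 2. Let $\mathcal P_k=\bigcap_{i\in W_k}\mathcal X_i$, and apply (2) with $\gamma_k=\gamma$.

For $\gamma=1$ no constraint is carried over, and we recover the feasibility step of [WCLG15]. For $M=m$ the set $W_k$ consists of all constraints violated by $x_k$, so nothing needs to be stored.

**Example 1.** Let $\eta<1/2$, and take the two constraints $a_\pm'x\le0$ with $a_\pm=(\pm\sqrt{1-\eta},\sqrt\eta)$. Any point $x$ becomes feasible when moved down by $\delta(x)/\sqrt\eta$. The point $x_0=(-\sqrt\eta,\sqrt{1-\eta})$ violates only the constraint $a_-'x\le 0$, and its projection is $z_0=(1-2\eta)(\sqrt\eta,\sqrt{1-\eta})$. By symmetry, the undamped scheme with $M=2$ sees one constraint at a time forever, and $\mathrm d(x_k)=(1-2\eta)^k$. In contrast, every point strictly between $x_0$ and $z_0$ violates both constraints, so its polyhedron is $\mathcal X$ itself.

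The second algorithm chooses the damping by a line search. A *scan* at $x$ consists of $R$ calls at $x$, and returns the violated constraints found. It is *complete* if it finds all of them. This happens with probability at least $1-me^{-RM/m}$. If $M=m$, one call is a complete scan.

> **Algorithm 2 (Max-Distance Line Search).** Input: $x_0$. Let $W_0$ be the result of a scan at $x_0$. For $k=0,1,\dots$:
>
> 1. Let $z_k$ be the projection of $x_k$ onto $\mathcal P_k=\bigcap_{i\in W_k}\mathcal X_i$.
> 2. Let $U_k$ be the union of $W_k$ and the result of a scan at $z_k$.
> 3. Apply (2), where $\gamma_k\in[0,1]$ minimizes $\max_{i\in U_k}\mathrm d(x_k+\gamma(z_k-x_k),\mathcal X_i)$.
> 4. Let $W_{k+1}$ consist of the constraints in $U_k$ that $x_{k+1}$ violates.

A constraint that is violated somewhere on a segment is violated at an endpoint. Hence, if all scans are complete, $W_k$ contains every constraint violated by $x_k$, and $x_{k+1}$ minimizes $\delta$ on the segment $[x_k,z_k]$.

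The third algorithm uses Algorithm 2 as its feasibility step.

> **Algorithm 3 (Stochastic Gradient Method with Damped Projections).** Input: $w_0$, a stepsize $\alpha$ and an integer $K$. For $t=0,1,\dots$:
>
> 1. Set $y_{t+1}=w_t-\alpha g(w_t,v_{t+1})$.
> 2. Let $w_{t+1}$ be the result of $K$ iterations of Algorithm 2 started at $y_{t+1}$.

## 3 Coupled Convergence Process

The analysis follows two quantities: the distance to the polyhedron $\mathcal P_k$ and the largest violation. Under damping the first cannot fall quickly, while the second is forced to become small. Regularity bounds their ratio.

**Assumption 1.** The set $\mathcal X$ is nonempty, and $\eta\in(0,1)$ satisfies $\eta\,\mathrm d^2(x)\le\delta^2(x)$ for all $x\in\mathbb R^n$.

This is the linear regularity condition of [WCLG15]. For halfspaces with a common point, such an $\eta$ always exists [Hof52]. Assumption 1 is in force throughout Sections 3 and 4. We write
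$$
d_k=\mathrm d(x_k),\qquad \delta_k=\delta(x_k),\qquad s_k=\|x_k-z_k\|,\qquad u_k=\|z_{k+1}-z_k\|.
$$
Since $\mathcal X\subset\mathcal P_k$, we have
$$
s_k\le d_k\le\delta_k/\sqrt\eta. \tag{3}
$$

### 3.1 Error Decomposition and Finite Termination

**Theorem 1 (Error Decomposition).** *Let $\{x_k\}$ be generated by Algorithm 1 or 2.*

*(a) For every $x\in\mathcal X$,*
$$
\|x_{k+1}-x\|^2\le\|x_k-x\|^2-\gamma_k(2-\gamma_k)s_k^2. \tag{4}
$$

*(b) For every $k$,*
$$
s_{k+1}^2\ge(1-\gamma_k)^2s_k^2+u_k^2\qquad\text{and}\qquad\sum_{t\ge k}u_t^2\le d_k^2. \tag{5}
$$

*(c) For Algorithm 2 with complete scans, if $x_{k+1}\notin\mathcal X$, then*
$$
\delta_{k+1}\le(1-\gamma_k)\delta_k\qquad\text{and}\qquad\delta_{k+1}\le\gamma_ku_k. \tag{6}
$$

Part (a) is the standard Fejér inequality, and part (b) is an inequality of Haugazeau's type [Hau68]. By part (c), a long step reduces the violation, and a short step means that the projected point moves far compared with the violation. Together they make the ratio $s_k/\delta_k$ increase.

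**Theorem 2 (Finite Termination).** *Run Algorithm 2 with complete scans. If $x_k\notin\mathcal X$, then*
$$
1+\sum_{t<k}\frac1{\gamma_t^2}\ \le\ \frac{s_k^2}{\delta_k^2}\ \le\ \frac1\eta. \tag{7}
$$
*In particular, $x_k\in\mathcal X$ for all $k\ge\lfloor1/\eta\rfloor$, from every starting point.*

### 3.2 Proofs of Theorems 1 and 2

We state the line search lemma for general convex sets, since it is used again in Theorem 5.

**Lemma 1.** *Let the sets $\mathcal X_i$ be closed and convex. Suppose that $x_{k+1}$ minimizes $\delta$ on $[x_k,z_k]$, that $\delta_{k+1}>0$, and that $z_{k+1}$ lies in all cuts at $x_{k+1}$. Let $\phi(\gamma)$ be the largest distance from $x_k+\gamma(z_k-x_k)$ to a set that $x_k$ violates. Then one of the following holds:*

*(A) $\delta_{k+1}=\min_{\gamma\in[0,1]}\phi(\gamma)$;*

*(B) $\delta_{k+1}\le\gamma_ku_k$, and $\delta_{k+1}\le\phi(\gamma)$ for all $\gamma\in[0,\gamma_k]$.*

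*Proof.* Define $\chi(\gamma)$ like $\phi(\gamma)$, using the sets that contain $x_k$. Both functions are continuous and convex, $\chi(0)=0$, and $\gamma_k$ minimizes $\max\{\phi,\chi\}$. If $\chi(\gamma_k)<\delta_{k+1}$, then $\gamma_k$ is a local minimizer of $\phi$ on $[0,1]$, which gives (A).

Otherwise $\chi(\gamma_k)=\delta_{k+1}$, so $\gamma_k>0$. For $\gamma<\gamma_k$, convexity gives $\chi(\gamma)<\delta_{k+1}$, and therefore $\phi(\gamma)\ge\delta_{k+1}$. By continuity this also holds at $\gamma_k$.

Choose a set that attains $\chi(\gamma_k)$. Write its cut at $x_{k+1}$ as $\{c\le0\}$, where $c$ is affine with unit gradient. Then $c(x_{k+1})=\delta_{k+1}$, $c(x_k)\le0$ and $c(z_{k+1})\le0$. It follows that
$$
\delta_{k+1}=(1-\gamma_k)c(x_k)+\gamma_kc(z_k)\le\gamma_k\big(c(z_k)-c(z_{k+1})\big)\le\gamma_ku_k. \qquad\square
$$

**Proof of Theorem 1.** (a) Since $x\in\mathcal P_k$, we have $(x_k-z_k)'(x_k-x)\ge s_k^2$. Expanding $\|x_k-x-\gamma_k(x_k-z_k)\|^2$ gives (4).

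(b) If $\gamma_k=1$, then $s_{k+1}=u_k$. Suppose that $\gamma_k<1$. The optimality conditions of the projection give
$$
x_k-z_k=\sum_{i\in W_k}\lambda_ia_i,\qquad\lambda_i\ge0,\qquad\lambda_ic_i(z_k)=0.
$$
If $\lambda_i>0$, then $c_i(x_{k+1})=(1-\gamma_k)c_i(x_k)>0$. Thus $i\in W_{k+1}$, and $a_i'(z_{k+1}-z_k)=c_i(z_{k+1})\le0$. Summing over $i$, we obtain
$$
(x_k-z_k)'(z_{k+1}-z_k)\le0. \tag{8}
$$
The first inequality in (5) now follows by expanding
$$
s_{k+1}^2=\|(1-\gamma_k)(x_k-z_k)-(z_{k+1}-z_k)\|^2.
$$
By (4), we have $d_{k+1}^2\le d_k^2-s_k^2+(1-\gamma_k)^2s_k^2$. Hence
$$
d_{k+1}^2-s_{k+1}^2\le d_k^2-s_k^2-u_k^2.
$$
The left side is nonnegative by (3), and telescoping gives the second inequality.

(c) The point $z_k$ satisfies every halfspace that $x_k$ violates, so $\phi(\gamma)\le(1-\gamma)\delta_k$. In particular $\phi(1)=0$, which excludes case (A) of Lemma 1. Case (B) gives (6). $\square$

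**Proof of Theorem 2.** Feasible points are fixed by the algorithm, so $x_0,\dots,x_k$ are all infeasible. For $t<k$, inequalities (5) and (6) give $0<\gamma_t<1$ and
$$
\frac{s_{t+1}^2}{\delta_{t+1}^2}\ \ge\ \frac{(1-\gamma_t)^2s_t^2}{\delta_{t+1}^2}+\frac{u_t^2}{\delta_{t+1}^2}\ \ge\ \frac{s_t^2}{\delta_t^2}+\frac1{\gamma_t^2}.
$$
Also $s_0\ge\delta_0$, because $W_0$ contains the most violated constraint. Together with (3), this proves (7). Finally, (7) implies $k+1\le1/\eta$. $\square$

## 4 Convergence Rate Analysis

### 4.1 Convergence Rate of Feasibility Error

We begin with constant damping and an arbitrary sample size.

**Theorem 3 (Constant Damping).** *Fix $N\ge1$ and $\beta\in(0,1)$. Let $\tau=\lceil\frac mM\ln\frac{mN}\beta\rceil$, and suppose that $\gamma\tau\le1/2$. With probability at least $1-\beta$, Algorithm 1 satisfies*
$$
d_k\le\frac4{\sqrt\eta}\exp\Big(-k\min\Big\{\gamma,\frac\eta{32\gamma\tau^2}\Big\}\Big)\,d_0\qquad\text{for all }k\le N. \tag{9}
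$$
*If $M=m$, then (9) holds with $\tau=1$ for all $k$ and all $\gamma\in(0,1]$.*

*Proof.* By a union bound, with probability at least $1-\beta$ every constraint is sampled in every block of $\tau$ consecutive calls among the first $N$. We work on this event. When $M=m$, it always holds with $\tau=1$.

Put $q=1-\gamma$. From $q^\tau\ge1-\gamma\tau\ge1/2$ we get $q^{-\tau}\le2$ and $q^{-\tau}-1\le2\gamma\tau$. We claim that, for $k<N$,
$$
\delta_k\le2q^{k+1}d_0+2\gamma\tau s_k. \tag{10}
$$

Suppose that $x_k$ violates constraint $i$. Let $t_0$ be the smallest index such that $x_{t_0},\dots,x_k$ all violate it. Put $t_-=\max\{t_0-1,0\}$ and $t_1=\min\{k,t_0+\tau-1\}$. For $t_1\le t<k$, the constraint has been sampled since time $t_0$ and has remained violated. So $i\in W_t$, and $c_i(x_{t+1})\le q\,c_i(x_t)$.

Each earlier step changes $c_i$ by at most $\gamma s_t$, and (5) gives $s_t\le q^{t-k}s_k$. Therefore
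$$
c_i(x_k)\le q^{k-t_1}\Big(c_i(x_{t_-})+\gamma\sum_{t=t_-}^{t_1-1}q^{t-k}s_k\Big)=q^{k-t_1}c_i(x_{t_-})+\big(q^{-(t_1-t_-)}-1\big)s_k.
$$
The last term is at most $2\gamma\tau s_k$, since $t_1-t_-\le\tau$. The first term is nonpositive if $t_0>0$. If $t_0=0$, it is at most $q^{k-\tau+1}d_0\le2q^{k+1}d_0$. This proves (10).

By (3) and (10), either $\sqrt\eta\,d_k\le4q^{k+1}d_0$ or $\sqrt\eta\,d_k\le4\gamma\tau s_k$. In the first case, (9) holds at time $k+1$ because $d_{k+1}\le d_k$. In the second case, (4) gives
$$
d_{k+1}^2\le d_k^2-\gamma s_k^2\le\Big(1-\frac\eta{16\gamma\tau^2}\Big)d_k^2,
$$
so (9) at time $k$ implies (9) at time $k+1$. Induction proves (9).

It remains to treat $M=m$ and $\gamma>1/2$. Here $s_k\ge\delta_k\ge\sqrt\eta\,d_k$, so (4) gives $d_{k+1}^2\le(1-3\eta/4)d_k^2$. This implies (9). $\square$

**Remark.** For $\gamma=\sqrt\eta/(6\tau)$, the minimum in (9) equals $\gamma$. Reducing the distance by a factor $\epsilon$ then takes $\tilde{\mathcal O}(\frac mM\eta^{-1/2}\log\frac1\epsilon)$ calls. The undamped bound is $\mathcal O(\frac mM\eta^{-1}\log\frac1\epsilon)$. The gain is present even for $M=1$.

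For the line search, (7) limits how often the step can be short over the whole run. This makes the rate superlinear.

**Theorem 4 (Line Search).** *Run Algorithm 2 with complete scans, and let $k_0=\lceil\eta^{-1/3}\rceil$. For all $k\ge1$,*
$$
\delta_k\le\big(1-\sqrt{\eta k}\big)_+^k\,\delta_0,\qquad\delta_k\le\frac{d_0}{k^{3/2}},\qquad d_{k_0+k}\le\big(1-\sqrt{\eta k}\big)_+^k\,d_0. \tag{11}
$$
*In particular, $d_k\le\epsilon d_0$ as soon as*
$$
k\ \ge\ \min\Big\{k_0+\big\lceil\eta^{-1/3}\ln^{2/3}(1/\epsilon)\big\rceil,\ \lfloor1/\eta\rfloor\Big\}.
$$

*Proof.* For the first two bounds we may assume that $x_k\notin\mathcal X$. Let $\bar\gamma$ be the average of $\gamma_0,\dots,\gamma_{k-1}$. By Jensen's inequality and (7),
$$
\bar\gamma^{-2}\le\frac1k\sum_{t<k}\gamma_t^{-2}\le\frac1{\eta k}.
$$
By (6) and the arithmetic–geometric mean inequality, $\delta_k\le\delta_0\prod_{t<k}(1-\gamma_t)\le\delta_0(1-\bar\gamma)^k$. This proves the first bound.

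Next, (6) gives $1/\delta_{t+1}-1/\delta_t\ge\gamma_t/\delta_{t+1}\ge1/u_t$. Using the Cauchy–Schwarz inequality twice, together with (5), we obtain
$$
\frac1{\delta_k}\ge\sum_{t<k}\frac1{u_t}\ge\frac{k^2}{\sum_{t<k}u_t}\ge\frac{k^{3/2}}{d_0}.
$$
In particular, $\delta_{k_0}\le\sqrt\eta\,d_0$. The third bound follows from (3) and the first bound, applied to the run that starts at $x_{k_0}$. The last statement follows from $(1-\sqrt{\eta k})_+^k\le\exp(-\sqrt\eta\,k^{3/2})$ and Theorem 2. $\square$

**Remark.** For $M<m$, take $R=\lceil\frac mM\ln\frac{m(k+1)}\beta\rceil$. Then the scans used in the first $k$ iterations are all complete with probability at least $1-\beta$.

We next allow curved sets. Suppose that $\mathcal X_i=\{x:\mathrm d(x,Y_i)\le1/L\}$, where $Y_i$ is closed and convex and $L>0$. Balls of radius at least $1/L$ are an example. The cuts now turn as the iterate moves, so we enforce (8) by storing one aggregate cut, as in [Hau68, Pan15].

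**Theorem 5 (Bounded Curvature).** *For such sets, apply (2) with $\gamma_k$ minimizing $\delta$ on $[x_k,z_k]$. Let $\mathcal P_k$ be the intersection of all cuts at $x_k$ and, for $k\ge1$, the halfspace $\{y:(x_{k-1}-z_{k-1})'(y-z_{k-1})\le0\}$. Then, for $\epsilon\le1/2$, we have $d_k\le\epsilon d_0$ after*
$$
\mathcal O\big(\eta^{-1/3}\log(1/\epsilon)+Ld_0\,\eta^{-1/2}\big)
$$
*iterations.*

*Proof.* By induction, $\mathcal X\subset\mathcal P_k$. Inequality (8) holds by construction, so (3), (4) and (5) remain valid.

Let $x\notin\mathcal X_i$, and write $x-\Pi_{Y_i}x=\rho a$ with $\|a\|=1$ and $\rho>1/L$. Then $a$ is the normal of the cut at $x$, and
$$
\mathrm d(x+h,Y_i)\le\|\rho a+h\|\le\rho+a'h+L\|h\|^2/2.
$$
Fix $j$, and let $t\ge j$ satisfy $\delta_{t+1}>0$. Since $z_t$ lies in all cuts at $x_t$ and $s_t\le d_j$, the function in Lemma 1 satisfies
$$
\phi(\gamma)\le(1-\gamma)\delta_t+Ld_j^2\gamma^2/2.
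$$
Put $\gamma^*=\delta_{t+1}/(u_t+Ld_j^2)$. In case (A) we have $\delta_{t+1}\le\phi(1)\le Ld_j^2/2$, so $\gamma^*\le1$. In case (B) we have $\gamma^*\le\gamma_t$. In both cases, using $Ld_j^2\gamma^*\le\delta_{t+1}\le\delta_t$, we get $\delta_{t+1}\le\phi(\gamma^*)\le(1-\gamma^*/2)\delta_t$. Hence
$$
\frac1{\delta_{t+1}}-\frac1{\delta_t}\ge\frac1{2(u_t+Ld_j^2)}.
$$
Summing as in Theorem 4 gives $\delta_{j+k}\le2d_jk^{-3/2}+2Ld_j^2/k$. By (3), $d_{j+k}\le d_j/2$ once $k\ge4\eta^{-1/3}+8Ld_j\eta^{-1/2}$. Over successive halvings, the second term sums to at most $16Ld_0\eta^{-1/2}$. $\square$

### 4.2 Convergence Rate of Optimality Error

We return to halfspaces and to problem (1).

**Assumption 2.** The function $F$ is convex on $\mathbb R^n$, and (1) has a solution $x^*$ with $\|w_0-x^*\|\le D$. For all $x$, we have $\mathbf E[g(x,v)]\in\partial F(x)$ and $\mathbf E\|g(x,v)\|^2\le B^2$.

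**Theorem 6 (Optimality Error).** *Let Assumptions 1 and 2 hold. Run Algorithm 3 for $T$ iterations with*
$$
\alpha=\frac D{B\sqrt T},\qquad K=\lceil2\eta^{-1/3}\rceil,\qquad R=\Big\lceil\frac mM\ln\big(8m(K+1)\big)\Big\rceil.
$$
*Then $\bar w=\frac1T\sum_{t<T}w_t$ satisfies*
$$
\mathbf E[\mathrm d(\bar w)]\le\frac{3D}{\sqrt T},\qquad\mathbf E[F(\Pi_{\mathcal X}\bar w)]-F(x^*)\le\frac{4BD}{\sqrt T}.
$$

*Proof.* Inequality (4) holds whether or not the scans are complete. Therefore
$$
\mathbf E\|w_{t+1}-x^*\|^2\le\mathbf E\|y_{t+1}-x^*\|^2\le\mathbf E\|w_t-x^*\|^2-2\alpha\,\mathbf E[F(w_t)-F(x^*)]+\alpha^2B^2.
$$
Summing over $t$ and using convexity gives $\mathbf E[F(\bar w)]-F(x^*)\le BD/\sqrt T$.

Given $y_{t+1}$, all $K+1$ scans are complete with probability at least $7/8$. In that case (3) and (11) give $\mathrm d^2(w_{t+1})\le\mathrm d^2(y_{t+1})/(\eta K^3)\le\mathrm d^2(y_{t+1})/8$. In every case $\mathrm d(w_{t+1})\le\mathrm d(y_{t+1})$. Thus $\mathbf E[\mathrm d^2(w_{t+1})]\le\mathbf E[\mathrm d^2(y_{t+1})]/4$.

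By Minkowski's inequality, $r_t=(\mathbf E[\mathrm d^2(w_t)])^{1/2}$ satisfies $r_{t+1}\le(r_t+\alpha B)/2$. Hence $r_t\le2^{-t}D+D/\sqrt T$. Convexity of $\mathrm d$ gives the first claim. The second follows because $F$ is $B$-Lipschitz. $\square$

### 4.3 Summary and Discussions

In terms of the total number $N$ of oracle calls, Theorem 6 gives the error $\mathcal O(BD/\sqrt{CN})$ with
$$
C=\frac{M\,\eta^{1/3}}{m\log(2m/\eta)}.
$$
With its stepsize optimized, the bound of [WCLG15] has the same form with $C=M\eta/m$.

The exponent $1/3$ for a single halving of the distance agrees with [CJJS21, KOS26]. Theorem 4 attains it with a plain projection step and, for $M=m$, without logarithmic factors. It also improves the factor $\log(1/\epsilon)$ of restarted methods to $\log^{2/3}(1/\epsilon)$, and Theorem 2 gives a bound that is independent of $\epsilon$. Both improvements come from (7), which carries information from one halving to the next.

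Our bounds count oracle calls and polyhedral projections, not arithmetic operations. Each projection involves only constraints that the current iterate violates, but there can be more than $M$ of them. Also, the $\mathcal{SO}$ reveals individual violated rows, so Theorem 4 does not improve the matrix–vector complexity of [KOS26].

## 5 Worst-Case Instances

### 5.1 A Spiral for Constant Damping

When $M=m$, a damped step can overshoot a previously satisfied constraint by about $\gamma s_k$. This causes the term $\eta/\gamma$ in Theorem 3. We show that such overshoots can slow the algorithm forever.

**Theorem 7 (Tightness for Constant Damping).** *There is an absolute constant $c$ with the following property. For all $\gamma\in(0,1]$ and $\eta\in(0,1)$, there are at most 24 halfspaces in dimension at most 26 that satisfy Assumption 1, and a starting point, for which Algorithm 1 with $M=m$ has*
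$$
\lim_{k\to\infty}d_k^{1/k}\ \ge\ 1-c\min\{\gamma,\eta/\gamma\}.
$$

*Proof.* A single halfspace gives the limit $1-\gamma$. This proves the claim whenever $\eta/\gamma^2$ is at least a given absolute constant. We may therefore assume that $\eta/\gamma^2$ is sufficiently small. By Example 1, we may also assume that $\gamma<1$.

We first construct a trajectory, and then constraints that make the algorithm follow it. All implied constants are absolute.

*Step 1: the trajectory.* Let $\ell$ be the least positive integer with $q:=(1-\gamma)^\ell\le1/8$. Bernoulli's inequality gives $\ell\ge7/(8\gamma)$. Put $\ell_j=1$ for even $j$, $\ell_j=\ell$ for odd $j$, and $q_j=(1-\gamma)^{\ell_j}$. If $\gamma<7/8$, then every $q_j\ge1/64$. If $\gamma\ge7/8$, then every $\ell_j=1$.

Decompose $\mathbb R^{14}$ into a plane and its orthogonal complement, and let $f_0,\dots,f_{10},e$ be an orthonormal basis of the complement. In the plane, let $\omega_i=(\cos\frac{\pi i}3,\sin\frac{\pi i}3)$. For a small $\sigma>0$, define
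$$
v_{2i}=\tfrac12\omega_i+\sigma f_{2i}\quad(0\le i\le5),\qquad v_{2i+1}=\omega_i+\sigma f_{2i+1}\quad(0\le i\le4).
$$
Define $v_{11}$ by $\sum_{j=0}^{11}(1-q_j)v_j=0$. Since $\sum_{i=0}^5\omega_i=0$, we have $v_{11}=\omega_5+\mathcal O(\sigma)$.

Let $H$ be large, and put $p_0=He$. For $j=0,\dots,11$, define
$$
V_j=v_j-h_je,\qquad\zeta_j=p_j+V_j,\qquad p_{j+1}=p_j+(1-q_j)V_j,
$$
where $h_j$ is chosen so that $V_j'\zeta_j=0$. This condition reads
$$
h_j(e'p_j-h_j)=v_j'(p_j+v_j),
$$
and its right side is $\mathcal O(1)$. By induction, $e'p_j=H+\mathcal O(1/H)$ and there is a root $h_j=\mathcal O(1/H)$, which we choose.

By the definition of $v_{11}$, we have $p_{12}=\mu p_0$ for some $\mu>0$. Orthogonality gives $\|p_{j+1}\|^2=\|p_j\|^2-(1-q_j^2)\|V_j\|^2$. Summing over $j$ shows that
$$
1-\mu=\Theta(H^{-2}). \tag{12}
$$
Extend $p_j,V_j,\zeta_j$ to all $j\ge0$ by multiplying by $\mu$ whenever the index increases by 12. *Leg $i$* of the trajectory consists of the points
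$$
\zeta_i-(1-\gamma)^tV_i,\qquad0\le t<\ell_i.
$$
These are successive damped steps from $p_i$ toward $\zeta_i$, and one more step reaches $p_{i+1}$.

For $0\le j\le11$, let $G_j(x)=-V_j'x$. The projection of any point of leg $j$ onto $\{G_j\le0\}$ is $\zeta_j$. Put $r_j=j+2$ for even $j$ and $r_j=j+3$ for odd $j$, so that $r_j$ is even. We claim that
$$
G_j(\zeta_i)\le0\quad(j\le i<r_j),\qquad G_j(p_{r_j})\le0. \tag{13}
$$
We have $G_j(\zeta_j)=0$ and $G_j(p_{j+1})=q_j\|V_j\|^2$. Up to errors $\mathcal O(\sigma+1/H)$, the remaining values for even $j$ are
$$
G_j(\zeta_{j+1})=\tfrac{1-\gamma}4-\tfrac12,\qquad G_j(p_{j+2})=\tfrac{1-\gamma}4-\tfrac{1-q}2,
$$
and for odd $j$ they are
$$
G_j(\zeta_{j+1})=q-\tfrac14,\qquad G_j(\zeta_{j+2})=q-\tfrac\gamma4-\tfrac12,\qquad G_j(p_{j+3})=q-\tfrac\gamma4-\tfrac{1-q}2.
$$
All five expressions are at most $-1/8$. We can therefore fix absolute constants $\sigma$ and $H_0$ such that (13) holds, and $\mu\ge1/2$, for all $H\ge H_0$.

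*Step 2: splitting $G_j$.* Call a linear function $\psi$ *admissible* on leg $i$ if either $\psi\le0$ at every point of the leg, or $\psi(\zeta_i)\le0$. Since $p_{i+1}=q_ip_i+(1-q_i)\zeta_i$, the second condition is equivalent to
$$
\psi(p_{i+1})\le q_i\psi(p_i). \tag{14}
$$
We construct a linear function $\psi_j$ of norm $\mathcal O(1/\gamma)$ such that $\psi_j$ and $G_j-\psi_j$ are positive on leg $j$ and admissible on every leg.

Let $c_0$ be an absolute bound on $|G_j(p_i)|$ for $j\le i\le j+12$, and let $A=64+65c_0$. For a small $\theta\in(0,1/2)$, which may depend on $\gamma$, prescribe
$$
\psi_j(p_i)=\begin{cases}\theta\,G_j(p_i),&j\le i\le r_j,\\ -A^{j+12-i},&r_j<i\le j+11\ \text{ and }\ \gamma<7/8,\\ (-1)^{j+11-i}A,&r_j<i\le j+11\ \text{ and }\ \gamma\ge7/8.\end{cases}
$$
Since $p_{i+12}=\mu p_i$, this amounts to prescribing values of size $\mathcal O(1)$ at $p_0,\dots,p_{11}$. To realize them, let $\psi_j$ vanish on the plane and put $\psi_j(e)=\psi_j(p_0)/H$. For $0\le i\le10$, determine $\psi_j(f_i)$ from
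$$
\sigma\psi_j(f_i)-h_i\psi_j(e)=\frac{\psi_j(p_{i+1})-\psi_j(p_i)}{1-q_i}.
$$
As $1-q_i\ge\gamma$, the norm of $\psi_j$ is $\mathcal O(1/\gamma)$, uniformly in $\theta$. Linearity also gives $\psi_j(p_{j+12})=\theta G_j(p_{j+12})$.

By homogeneity, it suffices to check legs $j,\dots,j+11$. For $j\le i<r_j$, both $\psi_j$ and $G_j-\psi_j$ are positive multiples of $G_j$ on the line through $p_i$ and $p_{i+1}$. So they are positive on leg $j$, and admissible on these legs by (13). Leg $r_j$ is the single point $p_{r_j}$, where both are nonpositive. For the legs $r_j<i\le j+11$ there are two cases.

- **Case $\gamma<7/8$.** The function $\psi_j$ is negative on these legs. For $i\le j+10$, it is negative at both $p_i$ and $p_{i+1}$. On the last leg, its values are finitely many convex combinations of $-A$ and $\theta G_j(p_{j+12})$, each with positive weight on $-A$. They are negative when $\theta$ is small. The function $G_j-\psi_j$ satisfies (14), because $q_i\ge1/64$ and $A^{\nu-1}+c_0\le(A^\nu-c_0)/64$ for $\nu=j+12-i\ge1$.

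- **Case $\gamma\ge7/8$.** Each leg is the single point $p_i$. For $i\le j+10$, whichever of the two functions is positive at $p_i$ is negative at $p_{i+1}$, so it satisfies (14). At $p_{j+11}$ only $\psi_j$ is positive, and it satisfies (14) when $\theta c_0\le(1-\gamma)A$.

*Step 3: the constraints.* On $\mathbb R^{14}\times\mathbb R^{12}$, impose the 24 constraints
$$
\psi_j(x)+y_j/\gamma\le0,\qquad G_j(x)-\psi_j(x)-y_j/\gamma\le0,\qquad0\le j\le11. \tag{15}
$$
Start at $(p_0,0)$. Consider a point $(x,0)$ with $x$ on leg $i$. By admissibility, $(\zeta_i,0)$ satisfies every constraint that this point violates. Both constraints with $j\equiv i\pmod{12}$ are violated, and together they imply $G_j\le0$. So the polyhedron of violated constraints contains $(\zeta_i,0)$ and lies in $\{G_j\le0\}$. The projection onto it is therefore $(\zeta_i,0)$.

Thus the algorithm follows the trajectory. The feasible set is a cone and the starting point is infeasible, so $d_k>0$ is multiplied by $\mu$ every $6(\ell+1)$ iterations. Since $6(\ell+1)\ge1/\gamma$, equation (12) gives
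$$
\lim_{k\to\infty}d_k^{1/k}\ge\mu^\gamma\ge1-\mathcal O(\gamma/H^2). \tag{16}
$$

*Step 4: regularity.* Define $\xi\in\mathbb R^{14}$, with no component in the plane, by
$$
e'\xi=-\frac{\sum_{j=0}^{11}(1-q_j)}{(1-\mu)H},\qquad f_j'\xi=\frac{1+h_j\,e'\xi}\sigma\quad(0\le j\le10).
$$
Then $\|\xi\|=\mathcal O(H)$ by (12), and $V_j'\xi=1$ for $j\le10$. The identity $\sum_{j=0}^{11}(1-q_j)V_j=-(1-\mu)He$ shows that $V_{11}'\xi=1$ as well.

Put $\bar y_j=-\gamma(\psi_j(\xi)+1/2)$. The vector $(\xi,\bar y)$ has norm $\mathcal O(H)$, and every left side in (15) equals $-1/2$ there. The normals in (15) have norm $\mathcal O(1/\gamma)$. Hence a point within distance $\delta$ of each halfspace becomes feasible after adding $\mathcal O(\delta/\gamma)$ times $(\xi,\bar y)$.

Assumption 1 therefore holds with the constant $c_1\gamma^2/H^2$, for an absolute $c_1>0$. Choose $H=\gamma\sqrt{c_1/\eta}$, which is at least $H_0$ because $\eta/\gamma^2$ is small. The right side of (16) becomes $1-\mathcal O(\eta/\gamma)$. $\square$

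### 5.2 A Chain for All Deterministic Algorithms

A deterministic algorithm may choose its query points and its output as arbitrary functions of the earlier answers. The next proof uses the resisting-oracle technique of Nemirovski and Yudin [NeY83]. A chain without the geometric decay used here underlies the lower bound of [CJJS21].

**Theorem 8 (Optimality of the Line Search).** *Let $k\ge2$, $4\eta k<1$ and $m\ge2k$. Consider a deterministic algorithm that starts at $x_0=0$ and makes $N\le km/(2M)$ calls. In sufficiently high dimension, there are $m$ halfspaces satisfying Assumption 1 for which its output $\hat x$ obeys*
$$
\mathrm d(\hat x)\ \ge\ \frac1{\sqrt2}\big(1-2\sqrt{\eta k}\big)^k\,\mathrm d(x_0)\ >\ 0 \tag{17}
$$
*with probability at least $1/2$. If $M=m$, then (17) holds with certainty for $N\le k$.*

*Proof.* Put $q=1-2\sqrt{\eta k}$. For orthonormal vectors $e_1,\dots,e_{2k}$, let the first $2k$ constraints be
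$$
e_1'x\ge1,\qquad e_j'x\ge q\,e_{j-1}'x\quad(2\le j\le2k). \tag{18}
$$
Let the other $m-2k$ constraints be copies of the last one.

Any point $x$ becomes feasible after adding $\frac{\sqrt2\,\delta(x)}{1-q}\sum_je_j$. This vector has norm $\delta(x)/\sqrt\eta$, so Assumption 1 holds. Feasible points satisfy $e_j'x\ge q^{j-1}$, and $\mathrm d^2(0)=\sum_{j=1}^{2k}q^{2(j-1)}$. It follows that every point $\hat x$ orthogonal to $e_{k+1},\dots,e_{2k}$ satisfies (17).

Define the *level* of a sequence of sampled index sets as follows. It starts at $0$, and a call made at level $j$ raises it to $j+1$ exactly when index $j+1$ is sampled. Consider a modified oracle that, at level $j$, reports every constraint with index greater than $j+1$ as satisfied. Under this oracle, each query or output at level $j$ is determined by the sample sequence and by $e_1,\dots,e_j$.

There are finitely many sample sequences. We can therefore choose each $e_i$ in turn, orthogonal to the earlier vectors and to all queries and outputs at levels $j\le\min\{i-1,k\}$. A query at level $j\le k$ is then orthogonal to every $e_i$ with $i>j$. It satisfies all constraints with index greater than $j+1$, including the copies, because $2k\ge k+2$. So the modified oracle agrees with the true one as long as the level is at most $k$.

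Consequently, (17) holds whenever the final level is at most $k$. The expected final level is at most $NM/m\le k/2$, so Markov's inequality gives the first claim. The level never exceeds $N$, which gives the second. $\square$

For $16\eta k\le1$, the right side of (17) is at least $2^{-1/2}\exp(-4\sqrt\eta\,k^{3/2})\,\mathrm d(x_0)$. With Theorem 4, this proves the last row of Table 1. Theorem 8 also shows that the termination bound $1/\eta$ is tight up to a factor of about 4.

**Remark.** Both restrictions in these results, determinism and flat or mildly curved sets, are needed.

An algorithm with unlimited memory that queries very distant random points can read off all the halfspaces. So Theorem 8 does not extend to unrestricted randomized algorithms.

For general convex sets, the exponent $1/3$ is unattainable. Take $q=1$ in (18), and group the odd and the even constraints into two sets $\mathcal X_1$ and $\mathcal X_2$. Within a group the normals are orthogonal, so the projection onto the group is determined by the projections onto its halfspaces. By the proof above, $k$ calls cannot guarantee a distance below $\mathrm d(0)/\sqrt2$. The violations $\rho_j\ge0$ of the inequalities (18) satisfy $\sum_j\rho_j^2\le4\delta^2(x)$, where $\delta$ now refers to the two sets. Adding $\sum_j(\rho_1+\dots+\rho_j)e_j$ to $x$ makes it feasible, and this vector has norm at most $4k\delta(x)$. So Assumption 1 holds with $\eta=1/(16k^2)$, and $\Omega(\eta^{-1/2})$ calls are necessary.

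### 5.3 Small Samples without Retention

Algorithm 1 keeps a sampled constraint while it is violated. For $M\le m/2$, damping without this rule gains at most a polylogarithmic factor in the time to halve the distance.

**Theorem 9 (Retention Is Necessary).** *Let $\eta\le1/2$, $r=\lceil\log_2(1/\eta)\rceil+1\le m$ and $M\le m/2$. There are $m$ halfspaces satisfying Assumption 1 and a point $x_0$ with the following property. If (2) is run with arbitrary $\gamma_k\in[0,1]$, and each $\mathcal P_k$ is built from one new call only, then*
$$
\mathbf P\big(d_N\le d_0/2\big)\le9r^3\,\frac{M\eta}m\,N.
$$

*Proof.* Let $e\in\mathbb R^r$ be a unit vector. Let $f_1,\dots,f_r\perp e$ be the unit vertices of a regular simplex centered at the origin, so that $f_i'f_j=-1/(r-1)$ for $i\ne j$. The first $r$ constraints are $a_i'x\le0$, with $a_i=\sqrt{1-\eta}\,f_i+\sqrt\eta\,e$. They imply $e'x\le0$. The remaining constraints are copies of $e'x\le2$.

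Assumption 1 holds because $x-\delta(x)e/\sqrt\eta\in\mathcal X$. Start at $x_0=e$, so that $d_0=1$. By (4), the iterates stay in the unit ball and $\sum_k\|x_k-x_{k+1}\|^2\le1$.

Suppose that a call omits an index $j\le r$. Then $x_k-x_{k+1}=\sum_{i\le r,\,i\ne j}\lambda_ia_i$ with $\lambda_i\ge0$. Taking inner products with $f_j$ and with $e$ gives
$$
\|x_k-x_{k+1}\|\ge\frac{\sqrt{1-\eta}}{r-1}\sum_i\lambda_i,\qquad e'(x_k-x_{k+1})=\sqrt\eta\sum_i\lambda_i\le r\sqrt{2\eta}\,\|x_k-x_{k+1}\|.
$$
Let $J$ count the calls that sample at least one of the first $r$ indices. If no call samples all of them, the Cauchy–Schwarz inequality gives $d_N\ge e'x_N\ge1-r\sqrt{2\eta J}$. Halving the distance then requires $J\ge1/(8\eta r^2)$.

Since $\mathbf E[J]\le NrM/m$, this event has probability at most $8r^3\eta NM/m$. The probability that some call samples all $r$ indices is at most $N(M/m)^r\le\eta NM/m$. Adding the two bounds completes the proof. $\square$

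## 6 Conclusion

A full polyhedral projection hides its binding constraints from the next oracle call, while a shorter step keeps them visible. For linear inequalities, this changes the worst-case dependence on the regularity constant from $\eta^{-1}$ to $\eta^{-1/2}$ under the best constant damping, and to $\eta^{-1/3}$ under a line search. The line search also converges superlinearly and terminates exactly, at rates that no deterministic algorithm can improve beyond constants when $M=m$.

Two questions remain open. We do not know whether the line search rate can be reached with subproblems of only $\mathcal O(M)$ inequalities, or to what extent the logarithmic cost of sampling is necessary.
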